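# The Worst Case of One-Step Consensus for Pseudo-likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed scheme of Liu & Ihler (2012), both endpoints of an edge estimate its parameter by conditional likelihood, and the two estimates are merged in one step. We determine how much the merging rules can lose in asymptotic mean square error, over Ising models on arbitrary graphs with all couplings of magnitude at most $\beta$. The correlation of the two estimates, observed to be positive in experiments, has infimum exactly $-\tanh\beta$. The worst-case loss of max consensus against optimal linear consensus is exactly $1+e^{2\beta}$. Weights whose limits depend only on the graph and the two sensors' own marginals lose at least $\cosh^2\beta$ in the worst case. Inverse-variance weights attain this bound when $\tanh\beta\ge 1/2$, and are always within $9/8$ of it. Optimal linear consensus can itself lose an unbounded factor against joint pseudo-likelihood, for every $\beta>0$. Finally, on a single edge of strength $\theta$ whose endpoints have degree at most a fixed $d\ge3$, with the rest of the model unrestricted, the worst-case loss of max consensus has order $e^{4|\theta|/3}$.

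## 1. Introduction

A sensor network pays for every message, so it matters how much accuracy each message buys. Liu & Ihler (2012) describe several ways to learn a graphical model at increasing cost. Two neighboring sensors may keep the better of their estimates, or average them with locally computed weights. They may exchange per-sample statistics to find the optimal weights. Or the whole network may iterate to the joint pseudo-likelihood solution.

The cheap methods did well in their experiments. In particular, the local estimators were always found to be positively correlated, which was offered as a justification for keeping only the better one. We ask how far these observations can be turned into guarantees, and answer with upper bounds and matching examples.

Section 2 recalls the estimators and Section 3 states the results. We prove the upper bounds in Section 4 and build the examples in Section 5. Section 6 covers related work, and Section 7 concludes.

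## 2. Background

### 2.1. Ising models for sensor networks

We consider
$$p(x)\propto\exp\Big(\sum_{(ij)\in E}\theta_{ij}x_ix_j+\sum_i\theta_ix_i\Big),\qquad x_i\in\{-1,1\}.$$
The graph is known and all parameters are unknown. The true coupling on an edge may be zero. Sensor $i$ holds $n$ independent samples of $x_{\mathcal A(i)}$, where $\mathcal A(i)=\{i\}\cup\mathcal N(i)$. All variances of estimators are asymptotic, with the model fixed and $n\to\infty$.

**Notation.** $\mathcal M_\beta$ is the class of such models, on all finite graphs, with $|\theta_{ij}|\le\beta$ on every edge. Norms and inner products of functions are those of $L^2(p)$. We write $\mathbb E[f;B]=\mathbb E[f1_B]$.

### 2.2. Local estimators

Sensor $i$ maximizes the empirical mean of $\log p(x_i|x_{\mathcal N(i)})$. Put
$$\tilde x_i=x_i-\mathbb E[x_i|x_{\mathcal N(i)}],\qquad v_i=\mathrm{var}(x_i|x_{\mathcal N(i)}),\qquad\psi_i=(1,x_{\mathcal N(i)}).$$
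The score is $\tilde x_i\psi_i$, with covariance $H^i=\mathbb E[v_i\psi_i\psi_i^T]$. The estimator has influence function $(H^i)^{-1}\tilde x_i\psi_i$ and variance $(H^i)^{-1}$.

Fix an edge, call it $(12)$, and let $R$ denote all spins other than $x_1,x_2$. Let $\mathcal L_1$ be the space of affine functions of $x_{\mathcal N(1)\setminus\{2\}}$. Define
$$r_1=\tilde x_1(x_2-a_1),\qquad a_1=\arg\min_{a\in\mathcal L_1}\mathbb E[v_1(x_2-a)^2].$$
Thus $r_1$ is orthogonal to $\tilde x_1a$ for every $a\in\mathcal L_1$. Define $\mathcal L_2,a_2,r_2$ symmetrically, and set
$$I_i=\|r_i\|^2,\qquad c=\langle r_1,r_2\rangle,\qquad\rho=c/\sqrt{I_1I_2}.$$
By block inversion of $H^i$, sensor $i$'s estimate of $\theta_{12}$ has influence function $r_i/I_i$. The two estimates therefore have variances $1/I_i$ and correlation $\rho$.

### 2.3. Consensus and joint optimization

If the normalized weights on an edge converge in probability to $(w,1-w)$, the weighted average is asymptotically normal with variance $\|wr_1/I_1+(1-w)r_2/I_2\|^2$ (Liu & Ihler, 2012, Theorem 4.1). We identify each rule with its limiting weights.

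*Max consensus* keeps the estimate of smaller variance, with ties assigned to a fixed endpoint. *Diagonal consensus* uses weights proportional to $I_i$. *Optimal linear consensus* minimizes the variance over all real $w$. Their variances are
$$V^{\max}=\frac1{\max(I_1,I_2)},\qquad V^{\rm diag}=\frac{\|r_1+r_2\|^2}{(I_1+I_2)^2},\qquad V^{\rm opt}=\frac{1-\rho^2}{\|r_1-r_2\|^2},\tag{1}$$
the last for $|\rho|<1$. Only the third rule needs $c$, which is estimated in a second communication step.

The *joint* estimator maximizes the sum of all conditional log-likelihoods (Besag, 1975). Its variance is $H^{-1}JH^{-1}$, where $H=\sum_iH^i$ (padded with zeros) and $J$ is the covariance of the summed scores. For each method, MSE denotes the sum of its variances over all edge and singleton parameters.

**Our work.** For two arbitrary estimators, neither $V^{\max}/V^{\rm opt}$ nor $V^{\rm diag}/V^{\rm opt}$ is bounded. We show that $r_1$ and $r_2$ share a common component, and that the coupling on the edge limits the correlation of what remains. This gives bounds that hold on every graph. To match them, we make each local regression extrapolate far outside $[-1,1]$ on a rare event. We then make that event govern the MSE of the whole network, without using any coupling larger than $\beta$.

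## 3. Limits of One-Step Consensus

### 3.1. Bounded couplings

**Theorem 3.1** (Max consensus). *For every $\beta>0$, the infimum of $\rho$ over all edges of models in $\mathcal M_\beta$ is $-\tanh\beta$, and*
$$\sup_{\mathcal M_\beta}\frac{\mathrm{MSE}(\max)}{\mathrm{MSE}(\mathrm{opt})}=1+e^{2\beta}.$$

Call a weighting rule *local* if its normalized weights on each edge $(ij)$ converge in probability to constants that depend only on the graph and on the two marginal laws of $x_{\mathcal A(i)}$ and $x_{\mathcal A(j)}$. This covers all weights that the sensors compute from their own data, provided they converge to constants with nonzero sum. The next result measures the value of the second communication step.

**Theorem 3.2** (Local weights). *For every $\beta>0$, every local rule satisfies*
$$\sup_{\mathcal M_\beta}\frac{\mathrm{MSE}(\mathrm{rule})}{\mathrm{MSE}(\mathrm{opt})}\ge\cosh^2\beta.$$
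*For diagonal consensus the supremum is at most $\frac98\cosh^2\beta$, and it equals $\cosh^2\beta$ when $\tanh\beta\ge1/2$.*

Even the best weights have no such guarantee against joint optimization.

**Theorem 3.3** (Joint optimization). *For every $\beta>0$,*
$$\sup_{\mathcal M_\beta}\frac{\mathrm{MSE}(\mathrm{opt})}{\mathrm{MSE}(\mathrm{joint})}=\infty.$$

### 3.2. Bounded degree

The examples behind these theorems have nodes of large degree. When the degrees of the two endpoints are bounded, the exponent changes from $2$ to $4/3$.

**Theorem 3.4.** *Fix $d\ge3$ and $\theta\in\mathbb R$. Consider all Ising models in which $\theta_{12}=\theta$ and nodes $1,2$ have degree at most $d$, with no restriction on the other parameters or degrees. On the edge $(12)$,*
$$\tfrac19e^{4|\theta|/3}\le\sup\frac{V^{\max}}{V^{\rm opt}}\le C_d\,e^{4|\theta|/3},$$
*where $C_d$ depends only on $d$.*

## 4. Asymptotic Analysis

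Let $\pi=p(x_1,x_2|R)$ be the conditional $2\times2$ table, and let $\kappa_R=|\mathrm{corr}(x_1,x_2|R)|$. In the next two lemmas, $t$ is any number with $\tanh|\theta_{12}|\le t<1$.

**Lemma 4.1.** *We can write $r_i=\phi+\xi_i$, where $Q=\|\phi\|^2>0$, both $\xi_i$ are orthogonal to $\phi$, and*
$$|\langle\xi_1,\xi_2\rangle|\le t\|\xi_1\|\|\xi_2\|.$$
*The same holds conditionally on $R$, with $t$ replaced by $\kappa_R$ and $Q$ by $Q_R=16/\sum_{x_1,x_2}\pi^{-1}$.*

*Proof.* Condition on $R$, and call the span of $1,x_1,x_2$ the additive functions. Their orthogonal complement is spanned by $x_1x_2/\pi$. Let $\phi$ be the projection of $x_1x_2$ onto this line. Its squared norm is $Q_R$. Each $r_i$ differs from $x_1x_2$ by an additive function, so $\xi_i=r_i-\phi$ is additive.

Both $r_1$ and $\phi$ are orthogonal to $1$ and $x_2$. Hence $\xi_1$ lies in the plane spanned by the centered $x_1$ and $x_2$, and is normal to the centered $x_2$. Likewise $\xi_2$ is normal to the centered $x_1$. Two lines in a plane make the same angle as their normals, which proves the conditional statement.

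Put $A=\sqrt{\pi_{++}\pi_{--}}$ and $B=\sqrt{\pi_{+-}\pi_{-+}}$, so that $A/B=e^{2\theta_{12}}$. Then $\kappa_R$ is $|A^2-B^2|$ divided by the square root of the product of the four row and column sums. By Cauchy–Schwarz, the two row sums have product at least $(A+B)^2$, and so do the two column sums. Thus $\kappa_R\le|A-B|/(A+B)=\tanh|\theta_{12}|$. Averaging over $R$ with Cauchy–Schwarz completes the proof. □

In particular, $r_1$ and $r_2$ are linearly dependent only when they are equal. In that case all weights give the same variance.

**Lemma 4.2.** *For all real $\lambda_1,\lambda_2$,*
$$(\lambda_1I_1+\lambda_2I_2)^2\le\min\Big\{\frac{I_1+I_2}{1-t},\ \frac{I_1I_2}{Q}\Big\}\,\|\lambda_1r_1+\lambda_2r_2\|^2.\tag{2}$$
*The same holds with all norms conditioned on $R$ and with $\kappa_R$ in place of $t$.*

*Proof.* Let $\alpha_i=\|\xi_i\|$. Lemma 4.1 gives
$$\lambda_1I_1+\lambda_2I_2=(\lambda_1+\lambda_2)Q+\lambda_1\alpha_1^2+\lambda_2\alpha_2^2,$$
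$$\|\lambda_1r_1+\lambda_2r_2\|^2\ge(\lambda_1+\lambda_2)^2Q+(1-t)(\lambda_1^2\alpha_1^2+\lambda_2^2\alpha_2^2).$$
By Cauchy–Schwarz, (2) holds with the constant $Q+(\alpha_1^2+\alpha_2^2)/(1-t)$, which is at most $(I_1+I_2)/(1-t)$.

The second constant is immediate if $r_1=r_2$. Otherwise, note that linear consensus rules correspond exactly to $\lambda_1I_1+\lambda_2I_2=1$, so the best constant in (2) is $1/V^{\rm opt}$. By (1), $I_1I_2V^{\rm opt}=(I_1I_2-c^2)/\|r_1-r_2\|^2$. This is the squared distance from $0$ to the line through $r_1$ and $r_2$. Every point of that line has component $\phi$, so the squared distance is at least $Q$.

Both arguments use only the decomposition of Lemma 4.1, so they also apply conditionally. □

### 4.1. Bounds for arbitrary graphs

Take $t=\tanh\beta$. It suffices to bound the ratios edge by edge, because all three rules use the same estimates of the singleton parameters.

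**Max consensus.** Lemma 4.1 gives $c\ge Q-t\alpha_1\alpha_2>-t\sqrt{I_1I_2}$, so $\rho>-t$. Lemma 4.2 gives
$$\frac{V^{\max}}{V^{\rm opt}}\le\frac2{1-t}=1+e^{2\beta}.$$

**Diagonal consensus.** We may assume $r_1\ne r_2$ and $I_1\ge I_2$. From (1),
$$\frac{V^{\rm diag}}{V^{\rm opt}}=1+\Big(\frac{I_1-I_2}{I_1+I_2}\Big)^2\frac{\rho^2}{1-\rho^2}.$$
Let $u=Q/I_1<1$ and $D=(1-u)/(1+u)$. Since $I_2\ge Q$, the fraction in parentheses is at most $D$. Also
$$c^2\le(Q+t\alpha_1\alpha_2)^2\le(Q+t^2\alpha_1^2)I_2,$$
so $\rho^2\le u+t^2(1-u)$. Substituting,
$$\frac{V^{\rm diag}}{V^{\rm opt}}\le1+\frac{\frac12D(1-D)+t^2D^2}{1-t^2}.$$
The numerator is at most $\frac18+t^2$, which gives the bound $\frac98\cosh^2\beta$. If $t\ge\frac12$, then $\frac12D\le t^2(1+D)$, so the numerator is at most $t^2$. This gives $\cosh^2\beta$.

### 4.2. Bounds for small degree

*Proof of the upper bound in Theorem 3.4.* Negating $x_2$ if needed, assume $\theta\ge0$. Put $\tau=e^{-4\theta/3}$.

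A full-rank least squares solution with positive weights is a convex combination of the solutions of its nonsingular square subsystems (Ben-Tal & Teboulle, 1990). For $a_1$, these systems have size at most $d$ and entries $\pm1$, so there are finitely many. Hence $|x_2-a_1|\le\Lambda$ for some $\Lambda\ge2$ depending only on $d$.

Condition on $R$. Let $s=\pi_{+-}+\pi_{-+}$ and $m=\min(\pi_{++},\pi_{--})$.

If $s\ge\tau m$, the product of the row and column sums is at least $(\pi_{++}\pi_{--})^2(1+\tau)$. Hence $\kappa_R\le(1+\tau)^{-1/2}\le1-\tau/4$.

If $s<\tau m$, the smallest entry of $\pi$ is off the diagonal, and it is at least
$$\pi_{+-}\pi_{-+}/s=\tau^3\pi_{++}\pi_{--}/s\ge\tau s.$$
So $Q_R\ge4\tau s$. On the other hand, $\mathbb E[r_1^2|R]\le\Lambda^2\mathbb E[(x_1-x_2)^2|R]=4\Lambda^2s$.

In either case, the conditional form of (2) holds with constant $(\Lambda^2/\tau)\mathbb E[r_1^2+r_2^2|R]$. Take square roots, average over $R$, and apply Cauchy–Schwarz. This gives $1/V^{\rm opt}\le(\Lambda^2/\tau)(I_1+I_2)$, so $C_d=2\Lambda^2$ suffices. □

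Positive correlation does hold in two simple situations.

**Proposition 4.3.** *If nodes $1,2$ both have degree at most two, or if $(12)$ lies on no cycle, then $\rho>0$.*

*Proof.* In the first case the regressions are saturated, so $|a_i|<1$. Both $r_i$ then have the sign of $x_1x_2$.

In the second case, $r_1$ and $r_2$ are independent given $(x_1,x_2)$. Each $r_i/I_i$ is orthogonal to $1,x_1,x_2$ and has inner product $1$ with $x_1x_2$. The two therefore have the same nonzero conditional mean given $(x_1,x_2)$, and their covariance is its squared norm. □

### 4.3. Illustration on six nodes

Take spins $x_1,x_2,y,y',z,w$, and write $Y,Y',Z,W$ for the $0/1$ versions of the last four. Let
$$\log p=\theta x_1x_2-Mx_1(1+y+y')-3M(Y+Y'-Z-2W)^2-(2M-\log\delta)W+\text{const}.$$
Node 1 has neighbors $2,y,y'$. Node 2 has neighbors $1$ and $z$, the latter with zero coupling. The quadratic penalty makes $Z$ and $W$ the sum and carry bits of $Y+Y'$.

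First let $\theta\to\infty$. The event $x_1\ne x_2$ has probability of order $e^{-2\theta}$. On it $\tilde x_i\to2x_i$, and off it $\tilde x_i=O(e^{-2\theta})$. So this event dominates all second moments. Conditionally on it, and up to the common factor $-2x_2$, the functions $r_1$ and $r_2$ become the least squares residuals of $x_2$ on $(1,y,y')$ and on $(1,z)$.

Now let $M\to\infty$. Four states survive in the conditional law:

| $(y,y',z)$ | $x_2$ | weight | $(1+3\delta)\times$ first residual | $(1+\delta)\times$ second residual |
|---|---|---|---|---|
| $(-,-,-)$ | $-$ | $1$ | $-2\delta$ | $-2\delta$ |
| $(+,-,+)$ | $+$ | $1$ | $2\delta$ | $0$ |
| $(-,+,+)$ | $+$ | $1$ | $2\delta$ | $0$ |
| $(+,+,-)$ | $+$ | $\delta$ | $-2$ | $2$ |

Hence $\rho\to-(1-\delta)/\sqrt{(1+\delta)(1+3\delta)}$, which tends to $-1$ as $\delta\to0$. On the rare last state, one regression predicts about $3$ and the other about $-1$. Their errors cancel under averaging.

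## 5. Constructions

We use two tools. The first creates arbitrary factors from weak couplings. Attaching an *auxiliary* spin to spins $s$ with coupling vector $b$ multiplies their marginal weight by $2\cosh(b\cdot s)$. Auxiliary spins are ordinary sensors, and their parameters count toward the MSE.

**Lemma 5.1.** *Fix $k$ and $\beta>0$. Every $f:\{-1,1\}^k\to\mathbb R$ with $f(-s)=f(s)$ is, up to a constant, a sum of $O_{k,\beta}(1+\|f\|_\infty)$ functions $\log\cosh(b\cdot s)$ with $b\in[-\beta,\beta]^k$.*

*Proof.* The multilinear expansion of $f$ contains only monomials of even degree. For a nonempty set $S$ of even size, the coefficient of $\prod_{i\in S}s_i$ in $\log\cosh(\epsilon\sum_{i\in S}s_i)$ is
$$\epsilon^{|S|}(\log\cosh)^{(|S|)}(0)+O(\epsilon^{|S|+2}).$$
The derivative is a tangent number up to sign, so it is nonzero. Negating one coupling negates the coefficient. Thus one term supported on $S$ can supply any coefficient in a fixed interval around zero, and it affects only subsets of $S$.

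Cancel the coefficients of $f$ in order of decreasing degree. Each step uses $O(1+\|\text{remainder}\|_\infty)$ terms and multiplies $1+\|\text{remainder}\|_\infty$ by at most a constant. There are fewer than $2^k$ steps. □

If the auxiliary spins may have singleton parameters, the symmetry assumption can be dropped. Apply the lemma to $f(s_0s)$ and set $s_0=1$.

The second tool identifies $r_1$ when the regression is fixed by states that it fits almost perfectly. It applies symmetrically to $r_2$.

**Lemma 5.2.** *Let $\Gamma$ be an event, let $a\in\mathcal L_1$, and put $g=\tilde x_1(x_2-a)$. Suppose that*

*(i) $\|\tilde x_1b\,1_\Gamma\|\le\epsilon\|\tilde x_1b\|$ for all $b\in\mathcal L_1$, and*

*(ii) $\|g1_{\Gamma^c}\|\le\epsilon\|g1_\Gamma\|$.*

*Then $\|r_1-g1_\Gamma\|\le3\epsilon\|g1_\Gamma\|$.*

*Proof.* With $b=a_1-a$, we have $g-r_1=\tilde x_1b$, which is orthogonal to $r_1$. Splitting over $\Gamma$ and $\Gamma^c$,
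$$\|\tilde x_1b\|^2=\langle g,\tilde x_1b\rangle\le2\epsilon\|g1_\Gamma\|\,\|\tilde x_1b\|.$$
Now use (ii) and the triangle inequality. □

### 5.1. Small degrees

*Proof of the lower bound in Theorem 3.4.* Assume $\theta\ge0$. Give node 1 two further neighbors $y,y'$, and give node 2 two further neighbors $z,z'$. Choose their parameters so that
$$\pi\propto e^{\theta x_1x_2+h_1x_1+h_2x_2},\qquad h_1=-\tfrac\theta3+M(2-y-y'),\qquad h_2=\tfrac\theta3+3M(z+z').$$
Using auxiliary spins attached only to $(y,y',z,z')$, give these four spins the following marginal law:

| states | relative mass |
|---|---|
| $\Gamma=(+,+,+,-)$ | $1$ |
| $(-,-,-,-),\ (+,-,+,+),\ (-,+,+,+)$ | $e^{9M}$ each |
| $(-,-,+,-)$ | $e^{M}$ |
| all others | $e^{-M}$ each |

Let $M\to\infty$ with $\theta$ fixed. We apply Lemma 5.2 to $g_1=\tilde x_1(x_2-1-y-y')$ and $g_2=\tilde x_2(x_1-1)$.

On the second row $v_1=\Omega(e^{-8M})$, and its three values of $(y,y')$ affinely span the plane. On the third row $v_2=\Omega(1)$, and $(z,z')$ is the same as on $\Gamma$. So (i) holds at both nodes with $\epsilon^2=O(e^{-M})$.

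On the second row, $v_2$ and the conditional probability that $x_2\ne1+y+y'$ are $O(e^{-12M})$. On the third row, $v_1$ and the conditional probability that $x_1\ne1$ are $O(e^{-8M})$. So (ii) also holds with $\epsilon^2=O(e^{-M})$.

Up to scale, the Gram matrix of $r_1,r_2$ therefore tends to that of $g_1,g_2$ on $\Gamma$. With $\tau=e^{-4\theta/3}$, their values there are:

| $(x_1,x_2)$ | $(+,+)$ | $(-,-)$ | $(-,+)$ | $(+,-)$ |
|---|---|---|---|---|
| weight | $1$ | $1$ | $\tau$ | $\tau^2$ |
| $g_1$ | $-\frac{4\tau}{1+\tau}$ | $\frac{8\tau^2}{1+\tau^2}$ | $\frac4{1+\tau}$ | $-\frac8{1+\tau^2}$ |
| $g_2$ | $0$ | $\frac{4\tau}{1+\tau}$ | $-\frac4{1+\tau}$ | $0$ |

With these weights, each $g_i$ has squared norm at least $16\tau/(1+\tau)\ge8\tau$. The sum $g_1+g_2$ has squared norm at most $(16+64+64)\tau^2$. By (1),
$$\frac{V^{\max}}{V^{\rm opt}}\ge\frac{V^{\max}}{V^{\rm diag}}\ge\frac{I_1+I_2}{\|r_1+r_2\|^2},$$
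and the limit of the right side is at least $1/(9\tau)$. □

### 5.2. Larger models

One family of models gives the remaining halves of Theorems 3.1 and 3.2, and all of Theorem 3.3. Fix $\beta>0$, positive odd integers $k_1,k_2$, and a sign $\sigma$. Let $\delta>0$ be small and let $L$ be an integer that is large given $\delta$. Put
$$t=\tanh\beta,\qquad K=\beta L,\qquad T=L^3.$$
Implied constants depend only on $\beta,k_1,k_2$, and $o(\cdot)$ refers to $L\to\infty$.

**The model.** Set $\theta_{12}=\beta$, and set all singleton parameters to zero. Attach $T+1$ disjoint gadgets to nodes 1 and 2: one *probe* and $T$ *clamps*. The probe shapes the two regressions. The clamps make informative samples rare for sensors 1 and 2.

For $i=1,2$, each gadget has a pair of spins $(\ell_i,\ell_i')$, called *lock $i$*. The lock is *open* if $\ell_i\ne\ell_i'$. Each spin of lock $i$ has $L$ *copies*. A copy $s$ of $\ell$ is joined to node $i$ with coupling $\beta$, and is tied to $\ell$ by the factor $e^{Ls\ell}$. It is *faithful* if $s=\ell$. With faithful copies, an open lock exerts no field on node $i$, and a closed lock exerts the field $2K\ell_i$.

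A clamp also carries a factor $q$, equal to $1$ if both locks are open and to $e^{-4K}$ otherwise.

The probe has further spins $y_i\in\{-1,1\}^{k_i}$, each joined to node $i$ with coupling zero. Let $S_i$ be the sum of the coordinates of $y_i$. The probe's factor $q$ is:

| state | condition | $q$ |
|---|---|---|
| main | both locks open and $(y_1,y_2)=\pm(\mathbf 1,\sigma\mathbf 1)$ | $\delta$ |
| 1-pin | lock 1 open and $\ell_2=\ell_2'=S_1$ | $e^{-2K}$ |
| 2-pin | lock 2 open and $\ell_1=\ell_1'=S_2$ | $e^{-2K}$ |
| other | all remaining states | $e^{-4K}$ |

The ties and the factors $q$ are invariant under a global sign change. We realize each by Lemma 5.1, with $O(L)$ auxiliary spins joined to all of its arguments. Padding with zero-coupling auxiliary spins makes the graph the same for $\sigma=\pm1$. The model lies in $\mathcal M_\beta$. Each gadget has $O(L^2)$ nodes and edges, so there are $O(L^5)$ parameters.

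Summing out the auxiliary spins leaves the law
$$\frac1Z\,e^{\beta x_1x_2}\prod_{\text{gadgets }j}q_j\,e^{-2Ln_j}\,e^{x_1h_1^j+x_2h_2^j}.\tag{3}$$
Here $n_j$ counts the unfaithful copies in gadget $j$, and $h_i^j$ is $\beta$ times the sum of its copies for lock $i$.

The sum of the probe's $q$ over $(y_1,y_2)$ depends only on which locks are open. Negating $x_i$, lock $i$ and its copies then shows that no gadget's total weight depends on $(x_1,x_2)$. Hence $p(x_1,x_2)\propto e^{\beta x_1x_2}$.

A clamp has total weight at least $5$, from its four doubly open states and the doubly closed state that agrees with $(x_1,x_2)$. The probe has total weight at least $1$. Therefore
$$\eta:=4^T/Z\le(4/5)^{L^3}.$$

**Claim 5.3.** *The laws of $x_{\mathcal A(1)}$ and $x_{\mathcal A(2)}$ do not depend on $\sigma$.*

*Proof.* $\mathcal A(1)$ contains no auxiliary spin and no coordinate of $y_2$. In (3), both $y_2$ and $\sigma$ occur only in the probe's $q$, and $\sum_{y_2}q$ does not depend on $\sigma$. The argument for $\mathcal A(2)$ is symmetric. □

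**Claim 5.4.** *For every node $j\notin\{1,2\}$, the smallest eigenvalue of $H^j$ is at least some $\mu=e^{-O(L^2)}$. In particular, $L^5/\mu=o(1/\eta)$.*

*Proof.* $\mathcal A(j)$ lies within one gadget together with nodes 1 and 2. Given $(x_1,x_2)$, that gadget has $O(L^2)$ spins and bounded couplings on $O(L^2)$ edges. So every configuration of $x_{\mathcal A(j)}$ has probability at least $e^{-O(L^2)}$, and $v_j\ge e^{-O(L^2)}$. The claim follows because the coordinates of $\psi_j$ are orthonormal under the uniform law. □

Let $F$ be the event that all copies are faithful and all locks in all clamps are open. Let $\Gamma$ be the part of $F$ where the probe is in a main state, and $B_i$ the part where it is in an $i$-pin state. These events are determined by $R$.

**Claim 5.5.** *For $i=1,2$, we have $\mathbb E[v_i;(\Gamma\cup B_i)^c]=o(\eta)$.*

*Proof.* Take $i=1$ and let $h_1=\sum_jh_1^j$. Then
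$$v_1=\mathrm{sech}^2(\beta x_2+h_1)\le2e^{-\beta x_1x_2-x_1h_1}.$$
So $v_1$ times (3) is at most $\frac2Z\prod_jq_je^{-2Ln_j}e^{x_2h_2^j}$. Fix $(x_1,x_2)$ and consider one gadget's factor in this product.

Suppose first that its copies are faithful. The four doubly open states of a clamp have factor $1$. The main and 1-pin states of the probe have factors summing to some $P=O(1)$. Every other state has factor at most $e^{-2K}$, including the 2-pins, where $h_2^j=0$.

Each unfaithful copy multiplies the factor by at most $e^{2\beta-2L}$. So the unfaithful patterns add a fraction of at most $(1+e^{2\beta-2L})^{4L}-1$.

In each gadget, the states excluded by $\Gamma\cup B_1$ thus contribute at most $\zeta=e^{-\Omega(L)}$. Since $\Gamma\cup B_1$ is a product event over the gadgets, the expectation is at most
$$\frac8Z\max_{x_2}\big[(P+\zeta)(4+\zeta)^T-P\,4^T\big]=O(T\zeta\eta)=o(\eta).\qquad\square$$

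**Claim 5.6.** *We have $\mathbb E v_i=\Theta(\eta)$ for $i=1,2$. Put $\gamma=32\delta\eta/\cosh\beta$. Then*
$$(I_1,\ I_2,\ c)/\gamma=(1+k_1^2,\ \ 1+k_2^2,\ \ 1-\sigma tk_1k_2)+O(\sqrt\delta).\tag{4}$$

*Proof.* On $\Gamma\cup B_1$ we have $h_1=0$, so $v_1=1-t^2$. From (3), $p(\Gamma)=32\delta\eta\cosh\beta$ and $p(B_1)=\Theta(\eta)$. With Claim 5.5, this proves the first statement.

Let $g_1=\tilde x_1(x_2-S_1)$ and $g_2=\tilde x_2(x_1-S_2)$. Given $\Gamma$, the pair $(x_1,x_2)$ has law proportional to $e^{\beta x_1x_2}$, and $(S_1,S_2)=u(k_1,\sigma k_2)$ for an independent uniform sign $u$. So on $\Gamma$,
$$g_1=(x_1x_2-t)-uk_1(x_1-tx_2),\qquad g_2=(x_1x_2-t)-u\sigma k_2(x_2-tx_1).$$
Each of the three expressions in parentheses has second moment $1-t^2$, and
$$\mathbb E[(x_1-tx_2)(x_2-tx_1)\mid\Gamma]=-t(1-t^2).$$
Since $(1-t^2)p(\Gamma)=\gamma$, the functions $g_11_\Gamma$ and $g_21_\Gamma$ satisfy (4) with no error term. It remains to verify Lemma 5.2 with $\epsilon=O(\sqrt\delta)$. By symmetry, we treat node 1.

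For (i), on both $\Gamma$ and $B_1$ every lock 1 is open and faithfully copied. On both events, the orientations of these locks are uniform and independent of $y_1$. With the orientations fixed, any $b\in\mathcal L_1$ is an affine function of $y_1$. Given $B_1$, the vector $y_1$ is uniform on $\{S_1=\pm1\}$, a set that affinely spans $\mathbb R^{k_1}$. Hence $\mathbb E[b^2|\Gamma]=O(\mathbb E[b^2|B_1])$. As $p(\Gamma)=O(\delta\,p(B_1))$, condition (i) follows.

For (ii), given $B_1$ we have $x_2=S_1$ except with probability at most $e^{-4K}$. Also $|x_2-S_1|\le1+k_1$ everywhere. With Claim 5.5 this gives $\|g_11_{\Gamma^c}\|^2=o(\eta)$, whereas $\|g_11_\Gamma\|^2=\Theta(\delta\eta)$. □

**Claim 5.7.** *On the edge $(12)$, $V^{\rm opt}=\Theta(1/(\delta\eta))$. Moreover, $\mathrm{MSE}(\mathrm{opt})=(1+O(\delta))V^{\rm opt}$.*

*Proof.* The limiting Gram matrix in (4) has determinant
$$k_1^2+k_2^2+2\sigma tk_1k_2+(1-t^2)k_1^2k_2^2>0,$$
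which gives the first statement. For $i=1,2$, global sign symmetry gives $\mathbb E[v_ix_j]=0$ for every neighbor $j$. The estimate of $\theta_i$ therefore has variance $1/\mathbb Ev_i=O(1/\eta)$. Every parameter other than $\theta_1,\theta_2,\theta_{12}$ is estimated by some sensor outside $\{1,2\}$. By Claim 5.4, these parameters contribute $o(1/\eta)$ in total. □

In the three proofs below, we let $L\to\infty$, then $\delta\to0$, and then, where it appears, $k\to\infty$ through odd integers.

*Proof of Theorem 3.1.* Take $\sigma=1$, $k_1=k+2$ and $k_2=k$, so that there is no tie. By (4), $I_1/I_2\to1$ and $\rho\to-t$. By (1), $V^{\max}/V^{\rm opt}\to2/(1-t)=1+e^{2\beta}$. Since $\mathrm{MSE}(\max)\ge V^{\max}$, Claim 5.7 carries this lower bound over to the MSE. Section 4.1 gives the opposite inequalities. □

*Proof of Theorem 3.2.* Take $k_1=k^2$ and $k_2=k$. By Claim 5.3, a local rule has the same limiting weights $(w,1-w)$ on $(12)$ for both signs $\sigma$. By (4), the two models eventually have opposite signs of $c$. In one of them $w(1-w)c\ge0$, and there the rule has variance at least
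$$\frac{w^2}{I_1}+\frac{(1-w)^2}{I_2}\ge\frac1{I_1+I_2}=V^{\rm opt}\cdot\frac{1-2c/(I_1+I_2)}{1-\rho^2}.$$
For either sign, $c/(I_1+I_2)\to0$ and $\rho^2\to t^2$. The last factor thus tends to $\cosh^2\beta$, and Claim 5.7 gives the lower bound. Diagonal consensus is local, and its upper bounds were proved in Section 4.1. □

*Proof of Theorem 3.3.* Take $k_1=k_2=1$. The nodes split into three independent sets: the auxiliary spins together with node 1, node 2 alone, and all the rest. Scores of nonadjacent nodes are uncorrelated, because each has conditional mean zero given all other spins. Cauchy–Schwarz over the three sets gives $J\preceq3H$, so $\mathrm{MSE}(\mathrm{joint})\le3\,\mathrm{tr}\,H^{-1}$.

Split a parameter vector as $f=(f_1,f_2,f_{12},f')$. Using Claim 5.4, the inequality $(a+b)^2\ge a^2/2-b^2$, and $\mathbb E[v_1x_2]=\mathbb E[v_2x_1]=0$, we get
$$f^THf\ge\mu|f'|^2+\sum_{i=1,2}(\mathbb Ev_i)\Big[\tfrac12(f_i^2+f_{12}^2)-\deg(i)\,|f'|^2\Big].$$
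Now $\mathbb Ev_i=\Theta(\eta)$ and $\eta\deg(i)=o(\mu)$. So $H$ dominates a diagonal matrix with three entries $\Omega(\eta)$ and all others $\mu/2$. Hence $\mathrm{MSE}(\mathrm{joint})=O(1/\eta)$. By Claim 5.7, the ratio in the theorem is $\Omega(1/\delta)$. □

## 6. Related Work

The closest work is Liu & Ihler (2012), from which we take the estimators, their asymptotic variances and the optimal weights. They compare the rules in terms of a given correlation and variance ratio, but do not determine which values a graphical model can produce. Wiesel & Hero (2012) study averaging of local estimators in Gaussian models. Bradley & Guestrin (2012) give sample complexity bounds for joint and disjoint pseudo-likelihood. Ekeberg et al. (2014) report nearly equal accuracy for the averaged and joint versions on protein data.

Later work changes the local estimators. Massam & Wang (2013) and Meng et al. (2014) use marginal likelihoods and show that larger neighborhoods do not increase the variance. Mizrahi et al. (2014) give general conditions for consistency. We are not aware of earlier sharp worst-case ratios between the consensus rules, or of an earlier Ising example with $\rho<0$.

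Several of our tools are classical. The quantity $(A-B)/(A+B)$ in Lemma 4.1 is Yule's (1912) coefficient of colligation. The factor $1/(1-t^2)$ is of the Kantorovich type familiar from the efficiency of least squares (Bloomfield & Watson, 1975). Lemma 5.1 is a bounded-weight version of the elimination argument of Younes (1996); see also Montúfar & Rauh (2016). The bound $J\preceq3H$ uses Besag's (1974) coding sets.

## 7. Conclusion

For Ising models with bounded couplings, max consensus and diagonal consensus are within graph-independent factors of optimal linear consensus. Diagonal consensus has the better worst case, and it is minimax among local rules once $\tanh\beta\ge1/2$. No choice of edge weights is within a graph-independent factor of joint optimization.

Our extremal models are designed around rare events, so they do not conflict with experiments on random models. Open questions include the exact minimax value for $\tanh\beta<1/2$, the worst case when degrees and all couplings are bounded together, and finite-sample versions of these bounds.
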